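# Second-Order Cycle Space Encodings Cannot Count Cycles in General Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Cycles carry much of the useful structure in graph data, and message passing alone cannot see them. CycleNet (Yan et al., 2023) supplies this structure by encoding the orthogonal projector onto the cycle space. We determine how much it learns about cycles in its practical form: an invariant graph network of order two followed by message passing, on connected unattributed graphs whose edge orientation is part of the input.

First, the model determines exactly the same linear combinations of subgraph counts as message passing without the encoding. In particular, it cannot count cycles of any length. Second, the girths of two $n$-vertex graphs that it cannot distinguish differ by a factor of $O(n^{1/3})$, and the exponent $1/3$ is optimal. Third, adding the shortest cycle basis encoding of the same paper does not allow it to count cycles of any length $\ell\ge4$, even on 3-connected graphs with a unique shortest cycle basis. In contrast, the model determines all cycle counts of graphs without a $K_4$ minor. This last guarantee fails for a pair of planar graphs on 18 vertices.

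## 1 Introduction

Message passing neural networks are bounded by color refinement, also known as the 1-WL or 2-WL test [2]. As a result, they can neither count cycles [3] nor compute the girth, the length of a shortest cycle [4]. This matters in applications such as chemistry, where the sizes of rings affect the quantities to be predicted.

One remedy is to supply cycle statistics as features. Yan et al. [1] proposed to encode the whole cycle space instead. Their module, CycleNet, passes the orthogonal projector onto this space through an invariant graph network (IGN) and uses the result as an edge feature. The projector determines every cycle of the graph. For efficiency, however, the network that reads it has order two (a 2-IGN). Yan et al. show that the model is still strictly stronger than 2-WL and separates a pair of graphs that 3-WL does not. The latter fact also means that the known counting limitations of 3-WL do not transfer to it.

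We ask whether these separations can be improved to guarantees about cycles. For counting, they cannot. The projector is a function of effective resistances, and an edge has the same resistance as $t$ parallel paths of length $t$. We surround a cover of a graph with such paths, so that every way of twisting the cover gives the same electrical network. The twist changes the short cycles, but no pair of edges reveals it. Splitting a large twist into many small ones makes the construction efficient enough to match a general upper bound on the girth.

We prove the following for CycleNet with a 2-IGN and a message passing backbone, as defined in Section 3.

- **Counting.** A finite linear combination of homomorphism counts is determined if and only if it involves only forests. Plain message passing has the same characterization (Theorem 4.3).
- **Girth.** An $n$-vertex graph that is indistinguishable from a graph of girth $r$ has girth at most $16(r^2n)^{1/3}$. For $r\ge3\log_2n$ this is tight up to a factor of $O(\log n)$. For fixed $r$ we construct examples of girth $\Omega(n^{r/(3r+3)})$ (Theorems 4.4 and 4.5).
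- **Restricted inputs.** Cycle counting fails at every connectivity. For lengths at least four, it also fails when a unique shortest cycle basis is encoded as in [1]. It succeeds on graphs without a $K_4$ minor (Theorems 4.6 and 4.7).

## 2 Related Works

**Counting power of graph networks.** Color refinement determines the homomorphism counts of forests [7]. Up to isolated vertices, the only subgraphs it counts are stars and the two-edge matching [5]. The 3-WL test counts cycles of length at most seven and no longer ones [5, 6]. Countable patterns have since been characterized for all levels of the WL hierarchy [10, 11]. These characterizations do not cover CycleNet, whose input depends on the pseudoinverse of the Laplacian. Recent work also studies explicit edge features, such as the girth at an edge [16] and cycle counts up to a cutoff [17].

**Resistance encodings.** Effective resistances have been used as edge features [12] and as labels on pairs of vertices [13, 14]. The resulting vertex refinement is bounded by 3-WL [13]. The closest negative result known to us is due to Flora et al. [15]. Starting from $C_{10}$ and two copies of $C_5$, they construct weighted graphs that resistance refinement fails to separate, although adjacency refinement does separate them. Our graphs are unweighted, and they defeat a stronger test that refines vertices and edges together, using both adjacency and resistance.

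**Origins of the techniques.** Moving a twist away from the places being inspected is the idea of Cai, Fürer and Immerman [18]. Equivalent resistor networks, Kron reduction and the Dirichlet principle are classical [22, 24]. To isolate one term in a linear combination of homomorphism counts, we use the product argument of [8, 9]. Our contribution is to make twists electrically invisible and to find how many vertices this requires.

## 3 Preliminaries

**Graphs and the projector.** Input graphs are finite, simple and connected, and have no attributes. Each comes with an orientation of its edges, which defines the incidence matrix $B$. Cycles need not follow this orientation. Let $L=BB^T$, and let
$$R(u,v)=(\mathbf 1_u-\mathbf 1_v)^TL^+(\mathbf 1_u-\mathbf 1_v)$$
be the effective resistance. The projector onto the cycle space $\ker B$ is $P=I-B^TL^+B$. For edges $e=(a,b)$ and $f=(c,d)$, expanding the quadratic form gives
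$$P_{ef}=\mathbf 1[e=f]-\tfrac12\big(R(a,d)+R(b,c)-R(a,c)-R(b,d)\big).\tag{1}$$

**CycleNet.** A CycleNet computes edge features $s=\mathrm{IGN}(P)$ with a 2-IGN. It then applies layers
$$h_u\leftarrow W_1\Big(h_u,\sum_{v\in N(u)}W_2(h_u,h_v,s_{uv})\Big)\tag{2}$$
and a permutation invariant readout. We allow any depth, width and update functions. We write $G\sim H$ if every CycleNet has the same output on $G$ and $H$. The model *determines* a graph parameter $f$ if $G\sim H$ implies $f(G)=f(H)$.

The signs in $P$ depend on the orientation, so our counterexamples specify one. They also apply when $P$ is replaced by its entrywise absolute value $|P|$, in which case the orientation is irrelevant.

**Shortest cycle bases.** A shortest cycle basis (SCB) is a basis of the cycle space over $\mathbb Z_2$ that consists of cycles and has minimum total length. Let $M$ be its edge–cycle incidence matrix. The second encoding of [1], CycleNet-PEOI, assigns to edge $i$ the feature
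$$\rho_3\Big(\sum_k\rho_2\Big(M_{ik},\sum_{j\ne i}\rho_1(M_{ik},M_{jk})\Big)\Big),\tag{3}$$
where $\rho_1,\rho_2,\rho_3$ are learned. This feature is canonical when the SCB is unique.

**Refinement.** Given a finite set with initial colors $c_0$ and labels $\lambda(x,y)$ on ordered pairs, refinement computes
$$c_{t+1}(x)=\big(c_t(x),\{\!\{(\lambda(x,y),c_t(y)):y\}\!\}\big).$$
It separates two structures if their color histograms differ in some round. On any finite family of inputs, message passing can simulate color refinement with edge labels [2], and a 2-IGN can simulate refinement of the indices of a symmetric matrix by its entries [14, 20]. Hence, if $G\sim H$, neither of the following separates them:

- (R1) color refinement with each edge $e$ labeled by $P_{ee}$;
- (R2) refinement of the edge set with labels $(|P_{ef}|,\mathbf 1[e=f])$.

Our positive results use only these two consequences.

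**Motif parameters.** A motif parameter is a finite sum $f=\sum_Fa_F\hom(F,\cdot)$ over pairwise non-isomorphic simple graphs $F$, which may be disconnected. These parameters are exactly the finite linear combinations of subgraph counts, or equivalently of induced subgraph counts [8]. The functions $\hom(F,\cdot)$ are linearly independent on the class of all finite simple graphs [21, Chapter 5].

## 4 Limits of CycleNet

We first bound CycleNet by a refinement test. We then give a general construction of graphs that this test cannot separate, and finally state the main results.

### 4.1 Electrical refinement

An *object* of a graph is a vertex or an edge. Each object $x$ has two ends $x_1,x_2$. These are its tail and head if it is an edge, and both equal $x$ if it is a vertex. *Electrical refinement* is refinement of the set of objects with
$$\lambda(x,y)=\big(R(x_i,y_j)\big)_{i,j\in\{1,2\}},\qquad c_0(x)=\lambda(x,x).$$
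We write $G\approx H$ if it does not separate $G$ and $H$.

**Proposition 4.1.** *If $G\approx H$, then $G\sim H$. This remains true if the 2-IGN also receives $|P|$ and the Hodge Laplacian $B^TB$, and if the model receives further features that are functions of the electrical colors.*

*Proof.* Since $R(u,v)=0$ exactly when $u=v$, the labels determine equality and incidence. By (1), they determine all entries of the input matrices.

Consider an equivariant linear layer of order two [19]. Its output at $(e,f)$ is an affine combination of the input entries at $(e,f),(f,e),(e,e),(f,f)$, the row and column sums at $e$ and $f$, the trace, and the total sum. The coefficients depend only on whether $e=f$. By induction, each tensor entry is a function of $(\lambda(e,f),c_t(e),c_t(f))$ for some $t$, and the function is the same for both graphs. Indeed, row and column sums are read from the next color, and global sums from the common histogram. Thus $s_e$ is a function of a color of $e$.

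One further round gives each edge the colors of its ends. Another gives each vertex the colors of its incident edges, together with which end it is. These two rounds simulate (2), so the readouts agree. ∎

### 4.2 Hiding a twist

Fix a finite abelian group $A$ and a possibly empty set $Z$ of *apex* vertices. A *link* is an oriented graph $K$, not necessarily connected, with distinct terminals $a_x,b_x$ for $x\in A$ and $z\in Z$. We require two properties:

- Every vertex has a path to a terminal.
- The group $A$ acts on $K$ by orientation-preserving automorphisms, where $\gamma$ sends $a_x$ to $a_{x+\gamma}$, sends $b_x$ to $b_{x+\gamma}$, and fixes $Z$ pointwise.

The *response* of $K$ is the Schur complement of its Laplacian onto the terminals. An element $\gamma\in A$ is *hidden* in $K$ if the response is unchanged by the permutation $b_x\mapsto b_{x+\gamma}$ that fixes all other terminals.

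**The basic link.** For a subgroup $S\le A$ and integers $s\ge1$, $t\ge2$, define $K(S,s,t)$ as follows. Join $a_x$ to $b_x$ by one *plain* path of length $s$. Whenever $y-x\in S\setminus\{0\}$, join $a_x$ to $b_y$ by $t$ *long* paths of length $st$. All these paths are internally disjoint. Each pair with $y-x\in S$ is joined by conductance $1/s$, so every element of $S$ is hidden.

**Assembling links.** Let $X$ be a connected oriented simple graph with at least one edge, and choose a link $K_e$ for each edge $e$. For $\alpha\in A^{E(X)}$, construct $G_\alpha$ from the terminal set $T=(V(X)\times A)\cup Z$ by attaching $K_e$, for each $e=(u,v)$, with
$$a_x=(u,x),\qquad b_x=(v,x+\alpha_e).$$
Call $\alpha$ hidden if $\alpha_e$ is hidden in $K_e$ for every $e$. For $\sigma\in A^{V(X)}$, put $(\delta\sigma)_{(u,v)}=\sigma_v-\sigma_u$.

**Proposition 4.2.** *Suppose that $G_0$ and $G_\alpha$ are simple, $G_0$ is connected, and $\alpha$ is hidden. Suppose also that for all edges $e,f$ of $X$ there is a $\sigma$ such that $\delta\sigma$ is hidden and agrees with $\alpha$ on $e$ and $f$. Then $G_\alpha$ is connected and $G_0\approx G_\alpha$.*

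In all applications, we orient $X$ acyclically, each link from its $a$-side to its $b$-side, and edges at an apex away from it. The resulting orientations are acyclic. They therefore arise from the usual rule of numbering the vertices and directing each edge toward its larger end.

### 4.3 Theoretical analysis

Proposition 4.2 and the theorems below are proved in the appendix.

**Counting power.** The encoding adds no motif parameter to those that message passing already determines.

**Theorem 4.3.** *CycleNet determines $f=\sum_Fa_F\hom(F,\cdot)$ if and only if every $F$ with $a_F\neq0$ is a forest. For every other motif parameter $f$, there are graphs $G\approx H$ with $f(G)\ne f(H)$.*

**Estimating the girth.** The model does retain some information about the length of a shortest cycle.

**Theorem 4.4.** *Let $G\sim H$ have $n$ vertices, and let $G$ have finite girth $r$. Then $H$ has girth at most $16(r^2n)^{1/3}$. It suffices to assume that (R1) does not separate $G$ and $H$.*

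**Theorem 4.5.** *There are pairs $G\approx H$ of each of the following kinds.*

*(a) For every fixed $r\ge3$ and all large $n$: at most $n$ vertices, with girths $r$ and $\Omega_r(n^{r/(3r+3)})$.*

*(b) For all $n\ge 3$ and all $r$ with $3\log_2n\le r\le n$: at most $n$ vertices, with girths $r$ and $\Omega\big((r^2n)^{1/3}/\log n\big)$.*

*(c) For infinitely many $n$: $n$ vertices and maximum degree three, with girths $O(\log n)$ and $\Omega(n^{1/4})$.*

Thus the largest ratio of finite girths between indistinguishable graphs on at most $n$ vertices is $n^{1/3-o(1)}$. Theorem 4.4 uses only the diagonal of $P$, so the off-diagonal entries, which account for the quadratic cost of the model, do not improve this exponent. Taking $r=3$ shows that a graph containing triangles can be indistinguishable from a graph of girth $\Omega(n^{1/4})$.

**Connectivity and the shortest cycle basis.** The failure does not depend on small vertex cuts, and it persists when both encodings of [1] are used.

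**Theorem 4.6.** *For all $\ell\ge3$ and $\kappa\ge0$, there are $(\kappa+2)$-connected graphs $G\approx H$ on $2\ell(\kappa+3)+\kappa$ vertices whose numbers of $\ell$-cycles differ by two. Moreover:*

*(a) For $\ell=3$ and $\kappa=0$, both graphs are planar and have 18 vertices, and $H$ has no triangle.*

*(b) For $\ell\ge4$ and $\kappa=1$, both graphs have a unique SCB, and they remain indistinguishable when the features (3) are added.*

The condition $\ell\ge4$ in (b) is necessary. A triangle outside an SCB can replace one of the basis cycles without increasing the total length. A unique SCB therefore contains every triangle, and (3) can count them.

**Where the encoding suffices.** The next theorem covers series-parallel graphs and outerplanar graphs. By Theorem 4.6(a), it does not extend to planar graphs.

**Theorem 4.7.** *Let $G$ have no $K_4$ minor, and let $H$ be any graph with $G\sim H$. Then there is a bijection $E(G)\to E(H)$ that preserves cycles in both directions. In particular, $G$ and $H$ have the same number of cycles of each length.*

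## 5 Conclusion

We have characterized the motif parameters that CycleNet determines with a 2-IGN and a message passing backbone, and found the optimal exponent for its error in the girth. The model recovers all cycles of a $K_4$-minor-free graph, but in general it cannot decide whether a triangle is present.

Two quantitative gaps remain. One is the logarithm in Theorem 4.5(b). The other is the exponent for a fixed girth $r$, which lies between $r/(3r+3)$ and $1/3$. Our lower bounds do not cover IGNs of higher order, stronger backbones, or random orientations used to break symmetry.

## References

[1] Z. Yan, T. Ma, L. Gao, Z. Tang, C. Chen, Y. Wang. Cycle invariant positional encoding for graph representation learning. LoG, 2023. arXiv:2311.14333.

[2] K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR, 2019.

[3] Z. Chen, L. Chen, S. Villar, J. Bruna. Can graph neural networks count substructures? NeurIPS, 2020.

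[4] V. Garg, S. Jegelka, T. Jaakkola. Generalization and representational limits of graph neural networks. ICML, 2020.

[5] V. Arvind, F. Fuhlbrück, J. Köbler, O. Verbitsky. On Weisfeiler-Leman invariance: subgraph counts and related graph properties. J. Comput. Syst. Sci., 2020.

[6] M. Fürer. On the combinatorial power of the Weisfeiler-Lehman algorithm. CIAC, 2017.

[7] Z. Dvořák. On recognizing graphs by numbers of homomorphisms. J. Graph Theory, 2010.

[8] R. Curticapean, H. Dell, D. Marx. Homomorphisms are a good basis for counting small subgraphs. STOC, 2017.

[9] T. Seppelt. Logical equivalences, homomorphism indistinguishability, and forbidden minors. MFCS, 2023.

[10] D. Neuen. Homomorphism-distinguishing closedness for graphs of bounded treewidth. STACS, 2024.

[11] M. Lanzinger, P. Barceló. On the power of the Weisfeiler-Leman test for graph motif parameters. ICLR, 2024.

[12] A. Velingker, A. K. Sinop, I. Ktena, P. Veličković, S. Gollapudi. Affinity-aware graph networks. arXiv:2206.11941.

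[13] B. Zhang, S. Luo, L. Wang, D. He. Rethinking the expressive power of GNNs via graph biconnectivity. ICLR, 2023.

[14] M. Black, Z. Wan, G. Mishne, A. Nayyeri, Y. Wang. Comparing graph transformers via positional encodings. ICML, 2024.

[15] J. Flora, M. Black, W.-K. Wong, A. Nayyeri. Understanding truncated positional encodings for graph neural networks. arXiv:2606.13671.

[16] L. Marey, C. Laclau. Edge-girth as a structural edge feature for graph neural networks. arXiv:2609.01441.

[17] T. Le, M. Weber. The role of edge geometry in graph neural networks. arXiv:2612.16705.

[18] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica, 1992.

[19] H. Maron, H. Ben-Hamu, N. Shamir, Y. Lipman. Invariant and equivariant graph networks. ICLR, 2019.

[20] H. Maron, H. Ben-Hamu, H. Serviansky, Y. Lipman. Provably powerful graph networks. NeurIPS, 2019.

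[21] L. Lovász. *Large Networks and Graph Limits.* AMS, 2012.

[22] R. Lyons, Y. Peres. *Probability on Trees and Networks.* Cambridge University Press, 2016.

[23] R. J. Duffin. Topology of series-parallel networks. J. Math. Anal. Appl., 1965.

[24] F. Dörfler, F. Bullo. Kron reduction of graphs with applications to electrical networks. IEEE Trans. Circuits Syst. I, 2013.

# Appendix

## A Proof of Proposition 4.2

**The reduced networks agree.** Let $U$ be the set of nonterminal vertices. In either graph, $L_{UU}$ is invertible and has one diagonal block for each link. Hence the reduced Laplacian
$$\Lambda=L_{TT}-L_{TU}L_{UU}^{-1}L_{UT}$$
is the sum of the responses of the attached links. Since $\alpha$ is hidden, $G_0$ and $G_\alpha$ have the same $\Lambda$. The kernels of $L$ and $\Lambda$ have equal dimension, so $G_\alpha$ is connected. For a vector $y$ with sum zero, block elimination gives
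$$y^TL^+y=y_U^TL_{UU}^{-1}y_U+\hat y^T\Lambda^+\hat y,\qquad \hat y=y_T-L_{TU}L_{UU}^{-1}y_U.\tag{4}$$

**Any two links look the same in both graphs.** Fix $e,f$ and choose $\sigma$ as in the hypothesis. Let $\pi$ be the permutation of $T$ that sends $(u,x)$ to $(u,x+\sigma_u)$ and fixes $Z$. On the terminals of any link $K_{(u,v)}$, it is the action of $\sigma_u$ followed by a shift of the $b$-side by the hidden element $\sigma_v-\sigma_u$. It therefore preserves every response, and hence $\Lambda$.

Write $e=(u,v)$. Map the copy of $K_e$ in $G_0$ to its copy in $G_\alpha$ by the automorphism $\sigma_u$. This agrees with $\pi$ on terminals, because $b_x=(v,x)$ is sent to
$$b_{x+\sigma_u}=(v,x+\sigma_u+\alpha_e)=(v,x+\sigma_v).$$
Treating $f$ in the same way gives an orientation-preserving isomorphism $\phi$ between the two copies of $K_e\cup K_f$.

Let $w,w'$ be vertices of this union and put $y=\mathbf 1_w-\mathbf 1_{w'}$. The first term of (4) and the vector $\hat y$ are computed within these two links. Thus $\phi$ preserves the first term and permutes $\hat y$ by $\pi$. It follows that
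$$R_{G_0}(w,w')=R_{G_\alpha}(\phi w,\phi w').\tag{5}$$

**The colors agree.** The group $A$ acts on both graphs by automorphisms. Call its orbits on objects *types*. A type is a fiber $\{u\}\times A$, an apex, or an orbit of edges or nonterminal vertices of one link. So the two graphs have the same list of types, with the same sizes. Each type is contained in some link, and the maps $\phi$ preserve types.

For types $\tau,\tau'$ and $x\in\tau$, the label $\lambda(x,x)$ and the multiset $\{\!\{\lambda(x,y):y\in\tau'\}\!\}$ do not depend on $x$, since $A$ is transitive on $\tau$. Applying (5) to links containing $\tau$ and $\tau'$ shows that they are also the same in both graphs. By induction on $t$, the color $c_t$ is the same function of the type in both graphs. The histograms therefore agree. ∎

## B Proof of Theorem 4.3

Color refinement determines $\hom(F,\cdot)$ for every forest $F$ [7], so sufficiency follows from (R1). For necessity, suppose that a graph $F^*$ with $a_{F^*}\ne0$ contains a cycle.

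**Two double covers with different values of $f$.** For a graph $X$ and $\alpha\in\mathbb Z_2^{E(X)}$, let $X_\alpha$ be the double cover on $V(X)\times\mathbb Z_2$ with edges $(u,x)(v,x+\alpha_{uv})$. Let $\beta$ be the indicator of one edge on a cycle of $F^*$, and let $c$ be the number of components of $F^*$.

Every homomorphism $F^*\to F^*$ has exactly $2^c$ lifts to $F^*_0$ and at most $2^c$ lifts to $F^*_\beta$. The identity has no lift to $F^*_\beta$. Hence $\hom(F^*,F^*_0)>\hom(F^*,F^*_\beta)$.

For any simple graph $J$, taking categorical products gives
$$f(F^*_0\times J)-f(F^*_\beta\times J)=\sum_Fa_F\big(\hom(F,F^*_0)-\hom(F,F^*_\beta)\big)\hom(F,J).$$
By linear independence, this is nonzero for some $J$. Put $X=F^*\times J$ and let $\alpha$ be the pullback of $\beta$. The two products are $X_0$ and $X_\alpha$, so $f(X_0)\ne f(X_\alpha)$.

**Hiding the twist.** Apply Section 4.2 to the complete graph on $V(X)$, with $A=\mathbb Z_2$ and $Z=\emptyset$. On edges of $X$, use the link $K(\mathbb Z_2,1,t)$. On every other edge, set $\alpha=0$ and use the link that joins each of the four pairs $a_x,b_y$ by $t$ paths of length $t$. Call the resulting graphs $G_0^t$ and $G_\alpha^t$.

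These graphs are simple and connected, and every group element is hidden in every link. Any two base edges form a forest, so $\delta\sigma=\alpha$ can be solved on them. Proposition 4.2 gives $G_0^t\approx G_\alpha^t$.

**The difference survives.** The graph $G_\alpha^t$ consists of $X_\alpha$ together with a bundle of $t$ long paths on each of a fixed set of terminal pairs. We claim that, for every $F$ and all large $t$, the count $\hom(F,G_\alpha^t)$ agrees with a polynomial in $t$ whose constant term is $\hom(F,X_\alpha)$.

By multiplicativity over components, we may assume that $F$ is connected. Take $t>2|V(F)|$ and distinguish two cases.

- If the image contains no terminal, it lies inside one long path. The number of long paths is a fixed multiple of $t$, and the number of homomorphisms into the interior of each is affine in $t$. This contribution has constant term zero.
- Otherwise, the image stays at distance less than $|V(F)|$ from the terminals, so the lengths of the long paths are irrelevant. Suppose it meets the interiors of exactly $j_b$ paths in each bundle $b$. The number of such homomorphisms is $\prod_b\binom t{j_b}$ times a number independent of $t$. There are finitely many choices of $(j_b)$. Only the choice with all $j_b=0$ contributes to the constant term, and it contributes $\hom(F,X_\alpha)$.

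This proves the claim, and the same argument applies to $G_0^t$. For large $t$, the difference $f(G_0^t)-f(G_\alpha^t)$ is therefore a polynomial with nonzero constant term. It is nonzero for all sufficiently large $t$. ∎

## C Proof of Theorem 4.4

**A cycle of low-resistance edges in $H$.** Call an edge $e=uv$ *tight* if $P_{ee}\ge1/r$, or equivalently $R(u,v)\le1-1/r$. If $z$ is the signed indicator of an $r$-cycle through $e$, then
$$P_{ee}=\|P\mathbf 1_e\|^2\ge z_e^2/\|z\|^2=1/r.$$
So $G$ has a cycle of tight edges.

In successive rounds, delete all vertices that meet at most one remaining tight edge. Survival for a given number of rounds is a function of the color under (R1). Some vertices of $G$ survive forever, so the same holds in $H$. Thus $H$ has a cycle of tight edges as well.

Let $g$ be the girth of $H$. If $g<16r$, the theorem follows from $r\le n$. Assume that $g\ge16r$, and put $k=\lfloor g/2\rfloor$ and $D=\lfloor g/4\rfloor-1$. Choose a path $v_0,\dots,v_k$ on the tight cycle.

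The vertices within distance $D$ of this path induce a tree. To see this, add a breadth-first forest to the path. Any further edge would close a cycle of length at most $k+2D+1<g$. Let $T_i$ be the branch of this forest rooted at $v_i$, and let $n_i$ be its number of edges. Then $\sum_in_i\le n$.

**Consecutive branches must be large.** Fix $i\ge1$ with $i+2r\le k$. Define
$$\varphi(w)=\Big(1-\frac j{2r}\Big)\Big(1-\frac{\operatorname{depth}(w)}D\Big)\qquad\text{for }w\in T_{i+j},\ 0\le j<2r,$$
and set $\varphi=0$ elsewhere. Then $\varphi(v_i)-\varphi(v_{i-1})=1$. By the Dirichlet principle [22, Chapter 2],
$$\sum_{uv\in E(H)}(\varphi(u)-\varphi(v))^2\ge\frac1{R(v_{i-1},v_i)}\ge\frac r{r-1}>1+\frac1r.$$

In this sum, the edge $v_{i-1}v_i$ contributes $1$, and the next $2r$ edges of the path contribute $1/(2r)$ in total. Each edge of $T_i,\dots,T_{i+2r-1}$ contributes at most $D^{-2}$. All other edges contribute zero, because $\varphi$ vanishes at depth $D$. Therefore
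$$n_i+\dots+n_{i+2r-1}\ge\frac{D^2}{2r}.$$

Apply this bound for $i=1,\,1+2r,\,1+4r,\dots$. Since $g\ge16r\ge48$, there are $\lfloor(k-1)/(2r)\rfloor\ge g/(8r)$ disjoint groups of branches, and $D\ge g/5$. Hence $n\ge g^3/(400r^2)$, which implies the theorem. ∎

## D Proof of Theorem 4.5

**Splitting the twist.** Let $k\ge3$, and let $q_1,\dots,q_k$ be positive integers with least common multiple $N$ and sum $Q$. Assume that deleting any two of them leaves the least common multiple unchanged. We show that for every $r\ge k$ there are graphs $G\approx H$ with
$$\operatorname{girth}(G)=r,\qquad\operatorname{girth}(H)=rN,\qquad|V(G)|\le8kQrN^3.\tag{6}$$

Let $X$ be a cycle with edges $e_1,\dots,e_k$. Take $A=\mathbb Z_N$ and $Z=\emptyset$, and let $S_j\le A$ be the subgroup of order $q_j$. Any $k-2$ of these subgroups generate $A$. Choose integers $s_j\in\{\lfloor r/k\rfloor,\lceil r/k\rceil\}$ with sum $r$, so that $r/(2k)\le s_j\le2r/k$. On $e_j$, use the link $K(S_j,s_j,t)$ with $t=2kN$. The graph $G_0$ is connected because the subgroups generate $A$.

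The *circulation* of an element of $A^{E(X)}$ is its signed sum around $X$. The elements of circulation zero are exactly those of the form $\delta\sigma$. Choose $\alpha\in\prod_jS_j$ with circulation $1$. Given edges $e,f$, the remaining subgroups still generate $A$. Hence some $\beta\in\prod_jS_j$ has circulation $1$ and vanishes on $e$ and $f$. Then $\alpha-\beta$ has the form $\delta\sigma$, is hidden, and agrees with $\alpha$ on $e$ and $f$. By Proposition 4.2, $G_0\approx G_\alpha$.

The plain paths form $N$ disjoint $r$-cycles in $G_0$ and a single cycle of length $rN$ in $G_\alpha$. Every other cycle contains a whole long path, whose length is $s_jt\ge rN$. This gives the two girths. The number of vertices is at most
$$rN+\sum_jN(q_j-1)t^2s_j\le rN+8k(Q-k)rN^3\le8kQrN^3,$$
which proves (6).

**Part (a).** Let $x\ge2$ be an integer. By Bertrand's postulate, there are distinct primes $p_1,\dots,p_r$ in $[x,2^rx]$. Take $k=r$ and $q_j=p_jp_{j+1}p_{j+2}$, with indices modulo $r$. Each prime divides three of the $q_j$, so (6) applies. Here $N=\Theta_r(x^r)$ and $Q=O_r(x^3)$, so the graphs have $O_r(x^{3r+3})$ vertices. Take $x=\lfloor c_rn^{1/(3r+3)}\rfloor$ for a sufficiently small constant $c_r>0$.

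**Part (b).** Put $x=c(n/r)^{1/3}/\log n$ for a small absolute constant $c>0$. If $x<2$, the pair $G=H=C_r$ already satisfies the claim.

Otherwise, take the longest initial segment of the odd primes whose product is at most $x$. Append the largest power of two that keeps the product at most $x$, omitting it if it equals $1$. This gives $d$ pairwise coprime integers with product $N\in(x/2,x]$, where $1\le d\le\log_2n$. Each is smaller than the first unused odd prime, which is $O(\log n)$ by Chebyshev's estimates.

List each of these integers three times to obtain $q_1,\dots,q_k$. Then $k=3d\le r$ and $kQ=O(\log^3n)$. For small $c$, the graphs in (6) have at most $n$ vertices, and the larger girth is $rN>rx/2$, as required.

**Part (c).** Let $N=2^h$ with $h\ge1$, and take $A=\mathbb Z_N$. Form a two-terminal gadget from two complete binary trees of depth $h$ by joining corresponding leaves with paths of length $N+2$. Its terminals are the two roots. By symmetry, its resistance is
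$$2\sum_{j=1}^h2^{-j}+\frac{N+2}N=3.$$

Construct a link as follows. At every terminal, root a binary tree whose nodes at level $j$ are the residue classes modulo $2^j$, for $0\le j\le h$, with the parent of a class being the class that contains it. Join leaf $y$ of the tree at $a_x$ to leaf $x$ of the tree at $b_y$. Use a path of length three if $x=y$, and a copy of the gadget otherwise. The group acts by translating both $x$ and $y$.

Replacing each of these connections by a resistor of resistance three preserves the response. The resulting network is invariant under translating $y$ alone, because translations preserve the tree of residue classes. Thus all of $A$ is hidden.

Let $X=C_6$, and alternate this link with the matching $\{a_xb_x:x\in A\}$. Choose $\alpha$ of circulation $1$ that vanishes on the matching links. The circulation argument above, with subgroups $A,0,A,0,A,0$, gives $G_0\approx G_\alpha$.

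Both graphs have maximum degree three and $\Theta(N^4)$ vertices. The graph $G_0$ has a cycle of length $3(2h+3)+3=6h+12$. Deleting the edges and interior vertices of the paths of length $N+2$ from $G_\alpha$ leaves one cycle of length $(6h+12)N$ with trees attached. Hence $G_\alpha$ has girth greater than $N$. ∎

## E Proof of Theorem 4.6

**Construction.** Take $X=C_\ell$, $A=\mathbb Z_2$ and $|Z|=\kappa$. Each link contains the two plain edges $a_xb_x$. For each $x$, it also contains $\kappa+2$ *middle* vertices, each adjacent to $a_x$, to $b_{x+1}$ and to all of $Z$. Finally, join $Z$ completely to each fiber $\{u\}\times\mathbb Z_2$, assigning these edges to one of the two links at $u$. Let $\alpha$ be the indicator of one edge of $X$. The graphs $G_0$ and $G_\alpha$ are simple and have the stated number of vertices.

Eliminating one middle vertex creates conductance $1/(\kappa+2)$ between every two of its neighbors. In the response of a link, all four pairs $a_x,b_y$ therefore have conductance one, and each apex has equal conductances to $b_0$ and $b_1$. So all of $\mathbb Z_2$ is hidden. Since any two edges of $X$ form a forest, Proposition 4.2 gives $G_0\approx G_\alpha$.

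**Connectivity.** Let $X[2]$ be obtained from $X$ by doubling every vertex and replacing every edge by $K_{2,2}$. After deleting $Z$, either graph is $X[2]$ with some edges replaced by parallel paths, and is therefore 2-connected. Each apex is adjacent to all of these vertices. Hence the full graphs are $(\kappa+2)$-connected.

**Counting $\ell$-cycles.** Say that a cycle *uses* a link if it contains a plain edge or a middle vertex of that link. On any proper subset $E'$ of $E(X)$, we can solve $\delta\sigma=\alpha$. Shifting the fibers by $\sigma$ then gives a length-preserving bijection between the cycles of $G_0$ and $G_\alpha$ that use exactly the links in $E'$.

Each middle vertex on a cycle accounts for two of its edges, and no two middle vertices are adjacent. An $\ell$-cycle that uses all $\ell$ links must therefore consist of plain edges. The plain edges form two $\ell$-cycles in $G_0$ and one $2\ell$-cycle in $G_\alpha$. The counts differ by two.

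**Part (a).** For $\ell=3$, the graph $X[2]$ is the octahedron, and replacing edges by parallel paths preserves planarity. The two neighbors of a middle vertex are nonadjacent. Thus every triangle is plain, and $G_\alpha$ has none.

**Part (b).** Let $Z=\{z\}$ and $\ell\ge4$. Deleting $z$ from either graph leaves a triangle-free graph. The triangles are therefore exactly the fundamental cycles of the spanning star at $z$. They form a cycle basis, and every other basis contains a longer cycle. Hence the SCB is unique.

Every column of its incidence matrix has three ones. The feature (3) consequently depends only on the dimensions of this matrix, which agree in the two graphs, and on the number of triangles through the edge. This number is $1$ for an edge avoiding $z$, and $\deg(v)-1$ for an edge $zv$. Electrical colors determine the degrees of the ends of an edge, and $z$ is the only vertex adjacent to all others. So (3) is the same function of the electrical color in both graphs, and Proposition 4.1 applies. ∎

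## F Proof of Theorem 4.7

**A weighted statement.** We allow connected multigraphs with loops, in which each edge has a resistance $w_e>0$ and an arbitrary tag. Let $\Pi$ be the orthogonal projector onto
$$\{(\sqrt{w_e}\,z_e)_e:z\in\ker B\}.$$
Call two such networks *equivalent* if they are not separated by edge refinement with initial colors $(\text{tag},w_e,\Pi_{ee})$ and labels $(|\Pi_{ef}|,\mathbf 1[e=f])$.

We prove by induction on the number of edges that, if $G$ and $H$ are equivalent and $G$ has no $K_4$ minor, then some bijection between their edges preserves tags and cycles. For unit resistances we have $\Pi=P$, so the theorem follows from (R2).

**Recognizing parallel and series edges.** Let $b_e$ be the columns of $B$. Let $c_e$ be the rows, written as column vectors, of a matrix whose columns form a basis of $\ker B$. The formulas for $I-\Pi$ and $\Pi$ give
$$Y_{ef}:=\sqrt{w_ew_f}\,(I-\Pi)_{ef}=b_e^T\Big(\sum_j\frac{b_jb_j^T}{w_j}\Big)^+b_f,$$
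$$W_{ef}:=\frac{\Pi_{ef}}{\sqrt{w_ew_f}}=c_e^T\Big(\sum_jw_jc_jc_j^T\Big)^{-1}c_f.$$
These are Gram matrices of the vectors $b_e$ and $c_e$ for positive definite inner products on their spans. Thus $e$ is a loop exactly when $Y_{ee}=0$, and a bridge exactly when $W_{ee}=0$. Moreover:

- Two non-loops are parallel exactly when $b_e=\pm b_f$, that is, when $|Y_{ef}|=Y_{ee}=Y_{ff}$.
- Two non-bridges are in series, meaning that they lie on the same cycles, exactly when $c_e=\pm c_f$, that is, when $|W_{ef}|=W_{ee}=W_{ff}$.

Both relations are therefore determined by the colors and labels.

**Reduction.** If every edge of $G$ is a loop or a bridge, the same holds in $H$, and any color-preserving bijection works. Otherwise, $G$ has a block with at least two edges. A $K_4$-minor-free block of this kind has parallel edges or a vertex of degree two within the block [23]. Hence $G$ has a nontrivial parallel class or series class.

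In the first case, replace every parallel class in both networks by one edge with the total conductance. This leaves $Y$ unchanged on the retained edges.

In the second case, contract all but one edge of every series class in both networks, and give the retained edge the total resistance. Every cycle is a union of series classes, so the contracted edges form a forest. Restriction to the retained edges is thus an isomorphism of cycle spaces, and $W$ is unchanged on these edges.

We treat loops in the first case, and bridges in the second, as singleton classes. Tag each retained edge with the multiset of stable colors in its class.

**The reduced networks are equivalent.** Membership in a common class is determined by colors and labels. The stable color of an edge therefore determines the new tag of its class, and hence the size and new resistance of that class. The preserved entries, $|Y_{ef}|$ or $|W_{ef}|$, depend only on the classes of $e$ and $f$. Together with the new resistances, they determine the new initial colors and labels.

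It follows that the stable color of $e$ determines the multiset of pairs (new label, new tag) seen from its class. To obtain it, list these pairs over all original edges $f$ and divide each multiplicity by the class size recorded in the tag. The histograms of new tags agree by the same division. Thus the new tags form a common stable coloring of the reduced networks, and these networks are equivalent.

**Lifting the bijection.** The reduced $G$ has fewer edges and no $K_4$ minor. By induction, there is a bijection between the reduced edge sets that preserves tags and cycles. Corresponding classes have the same multiset of colors, so it extends to a color-preserving bijection $E(G)\to E(H)$.

In the parallel case, the original cycles are the pairs within a class, together with the reduced cycles with one edge chosen from each of their classes. In the series case, they are the reduced cycles with each edge replaced by its whole class. The extended bijection preserves both descriptions. It also preserves the original tags, since the colors determine them. This completes the induction. ∎
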